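\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Wm}{W_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Almost Optimal Exact Learning of Weighted Graphs\\ Using Composite Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many composite queries (distance, edge-weight, and component queries, each with a weight threshold) are needed to learn a weighted graph with $n$ known vertices and maximum degree $D$. Goodrich, Liu, and Panageas showed that $\tilde O((1+\frac1\alpha\log D)D^3n^{3/2})$ queries suffice when the weights are independent Pareto variables with parameter $\alpha$. For $D=n^{o(1)}$, we reduce this to $n^{1+o(1)}$, which has the optimal exponent. Our bound holds for i.i.d.\ weights from \emph{any} distribution, which need not be known, and it does not depend on the range of the weights. We also show that some assumption on the weights is unavoidable. For arbitrary weights in $[1,\Wm]$ and $6\le D\le n^{o(1)}$, the query complexity is $n^{1\pm o(1)}\min\{n,1+\log \Wm\}$, so it can be nearly quadratic even at constant degree.

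\medskip\noindent\textbf{Keywords:} exact learning, graph reconstruction, weighted graphs, query complexity
\end{abstract}

\section{Introduction}
In graph reconstruction, a learner who knows only the vertices of a graph must recover its edges by questioning an oracle. The problem models tasks such as mapping a network from end-to-end measurements, where each measurement is costly and testing all pairs of vertices is out of the question; e.g., see~\cite{RS,KMZ,BaG,BuG}.

Goodrich, Liu, and Panageas~\cite{GLP} extended the distance-query version of the problem to graphs that are weighted and possibly disconnected. They combined three kinds of queries and proved that about $n^{3/2}$ of them are enough when the degree is small and the weights follow a Pareto distribution. Their theorem raises the following questions:
\begin{itemize}
\item What is the right exponent of $n$?
\item Does the choice of distribution matter?
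\item If the weights are not random, must the number of queries grow with their range?
\end{itemize}
In this paper, we answer all three for graphs of degree $n^{o(1)}$. The exponent is $1$, the distribution does not matter, and for worst-case weights a factor logarithmic in their range is needed, up to the point where the cost becomes nearly quadratic.

\subsection{Queries}
We use the model of~\cite{GLP}. The hidden graph $G=(V,E,w)$ is undirected, with $n$ vertices, $m$ edges, degrees at most $D$, and real weights in $[1,\Wm]$. The learner knows $V$, $D$, and $\Wm$. For a threshold $t$, the \emph{layer} $G[w\ge t]$ has vertex set $V$ and keeps the edges of weight at least $t$. Each of the following counts as one query, and the learner chooses $t$ every time.
\begin{itemize}
\item \textbf{Distance query}: $q_d(u,v,t)$ is the weighted distance from $u$ to $v$ in $G[w\ge t]$, possibly $+\infty$.
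\item \textbf{Edge-weight query}: $q_w(u,v,t)$ is $w(u,v)$ if $uv$ is an edge of $G[w\ge t]$, and $0$ otherwise.
\item \textbf{Component query}: $q_c(u,S,t)$, for $u\notin S$, tells whether the component of $u$ in $G[w\ge t]$ meets $S$.
\end{itemize}
EXHAUSTIVE-QUERY is the algorithm that applies $q_w$ to all pairs.

\subsection{Related Work}
For connected unweighted graphs, Kannan, Mathieu, and Zhou~\cite{KMZ} gave an algorithm that uses $\tilde O(D^3n^{3/2})$ distance queries.\footnote{The notation $\tilde O$ hides factors polylogarithmic in $n$.} It covers the graph by overlapping Voronoi cells whose centers are chosen as in Thorup and Zwick~\cite{TZ}. They also showed, by subdividing cells recursively, that a \emph{given} bounded-degree graph can be verified with $n^{1+o(1)}$ queries. Buraczewski and Gawrychowski~\cite{BuG} recently made such a recursion work for reconstruction. Their bound of $n^{4/3}(D\log n)^{O(\log\log n)}$ is the best that we know of in the literature for general unweighted graphs of small degree. Near-linear bounds are known for special classes, including graphs without long induced cycles~\cite{BaG} and graphs of bounded treelength~\cite{KN}.

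The work closest to ours is~\cite{GLP}. Its algorithm applies the method of~\cite{KMZ} to the layers with thresholds $1,2,4,\dots$, after finding their components with an algorithm of Liu and Mukherjee~\cite{LM}. This costs a factor $1+\log\Wm$ in general. For Pareto weights, where $\Pr(w>x)=x^{-\alpha}$, the layers fall into small components after $O(1+\frac1\alpha\log D)$ doublings, and the algorithm can stop there. We are not aware of a later improvement, or of a lower bound in this model that grows with $\Wm$.

\subsection{Our Results}
Our bounds appear in Table~\ref{tab:results}. The second row is the main improvement over~\cite{GLP}. It covers every distribution on $[1,\infty)$, including those that have atoms, depend on $n$, or put nearly every edge on a scale of its own. The fourth and fifth rows match up to a factor $n^{o(1)}$ when $6\le D\le n^{o(1)}$. In particular, worst-case weights can force $\Omega(n^2/\log^2n)$ queries on graphs of degree $6$, while the same weights in random order allow $n^{1+o(1)}$. The last row is a simple refinement of~\cite{GLP} that saves a factor $D^2$ at every degree.

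\begin{table}[hbt]
\caption{Query complexity with composite queries. Here $\xi=1/\log\log_Dn$ for $2\le D\le\sqrt n$, so $\xi=o(1)$ when $D=n^{o(1)}$.}\label{tab:results}
\centering\smallskip
\begin{tabular}{lll}
\hline
\bf Weights & \bf Query complexity & \bf Reference\\
\hline
Pareto & $\tilde O((1+\frac1\alpha\log D)D^3n^{3/2})$ & \cite{GLP}\\
i.i.d., any distribution & $n^{1+O(\xi)}$ & Theorem~\ref{thm:random}\\
i.i.d., any distribution & $\Omega(n)$ & Lemma~\ref{lem:linear}\\
Arbitrary & $n^{1+O(\xi)}\min\{n,1+\log\Wm\}$ & Theorem~\ref{thm:arbitrary}\\
Arbitrary, $D\ge6$ & $\Omega(n+n\min\{n,\log\Wm\}/\log^2n)$ & Theorem~\ref{thm:lower}\\
Pareto & $\tilde O((1+\frac1\alpha\log D)Dn^{3/2})$ & Theorem~\ref{thm:large}\\
\hline
\end{tabular}
\end{table}

Our algorithms are randomized and always return the correct graph. Only queries are counted: the main algorithm uses exponential computation between queries, and its $o(1)$ term decays slowly.

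The idea is to learn the edges from heaviest to lightest, one window of weights at a time. A window may span many scales, provided that short balls in its layer are small. Within a window we sweep outward from a root, using landmarks in the region already learned to rule out pairs of vertices near its boundary. Landmarks may fail to rule out a pair, but we show that its two vertices are then much closer to each other than the radius of the sweep. This lets us enumerate smaller balls cheaply and recurse on them.

Several ingredients come from earlier work. Layering, and the use of subcritical percolation, are from~\cite{GLP}. Stepping from a center toward a vertex in order to capture that vertex's neighbors is from~\cite{KMZ}. Recursion on overlapping cells appears in~\cite{KMZ,BuG}, and~\cite{BuG} also asks only that centers be locally good. Learning outward from a root is used in~\cite{BaG,KN}. We also use the halving algorithm from online learning~\cite{Lit} and ball growing~\cite{Awe}. Our lower bound hides one edge between leaves, as in the usual lower bound for unbounded degree~\cite{RS,KMZ}. Its new part is a constant-degree gadget in which this edge can hide at any of many scales.

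\section{Preliminaries}
Logarithms are to base $2$ unless another base is shown. When a layer is fixed, $d$ is its metric, $B(a,r)=\{v:d(a,v)\le r\}$, and we omit the threshold from queries. We write $d_H$ for the metric of a subgraph $H$. Passing sets to $q_d$ or $q_w$ means querying all the corresponding pairs. The components of a layer can be found with $O(n\log n)$ component queries, by inserting the vertices one at a time and using binary search~\cite{LM}.

We say that the weights are \emph{random} if $(V,E)$ is fixed and, conditioned on the multiset of weights, their assignment to the edges is uniformly random. Weights that are i.i.d.\ have this property.

In Section~\ref{sec:upper} we assume $2\le D\le\sqrt n$ and use the parameters
\begin{gather*}
k=\lfloor\tfrac18\log\log_Dn\rfloor,\qquad \lambda=n^{1/k},\qquad \eps=12^{-(k+1)},\qquad \ell=5/\eps,\qquad \Lambda=6/\eps^2,\\
\Gamma=\max\{D^{2\Lambda+1},\lceil10\log n\rceil\},\qquad \gamma=(D+1)\Gamma,\qquad \mu=\lceil120\gamma\lambda\ln n\rceil.
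\end{gather*}
We may assume that $\log_Dn$ exceeds a large absolute constant, since otherwise EXHAUSTIVE-QUERY already uses $n^{1+O(\xi)}$ queries. We have $\log(4\gamma)=O(144^k\log D+\log\log n)$ and $144^k\le(\log_Dn)^{0.9}$. Hence $k^2\log(4\gamma)\le\log n$, that is,
\begin{equation}\label{eq:param}
(4\gamma)^k\le\lambda.
\end{equation}
In particular, each of $k$, $1/\eps$, $D^4$, $\log n$, and $\gamma$ is at most $\lambda$. Since $\lambda=n^{O(\xi)}$, our aim is a bound of the form $n\lambda^{O(1)}$.

\begin{definition}
A \emph{window} is an interval $[t,\tau)$ of weights. It is \emph{thin} if every ball of radius $\Lambda\tau$ in $G[w\ge t]$ has at most $\Gamma$ vertices.
\end{definition}

Every window with $\tau\le2t$ is thin, because a path of length at most $\Lambda\tau$ in its layer has at most $2\Lambda$ edges.

\section{Queries within a Window}\label{sec:upper}
This section presents our window-by-window reconstruction (WBW-R) algorithm. After describing it, we prove that it is correct and that it spends $O(n\lambda^9)$ queries on a thin window. We then choose the windows for arbitrary weights and for random weights.

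\subsection{Description of WBW-R}
WBW-R (Algorithm~\ref{alg:main}) is given disjoint windows that cover $[1,\Wm]$ and processes them from the top down. While it works on $[t,\tau)$, all queries have threshold $t$, and \emph{we measure lengths in units of $\tau$}. Thus the edges of weight at least $1$ are already known, and the unknown edges of the layer have weight less than $1$.

The algorithm keeps a graph $H$ of known edges, a set $F$ of \emph{candidate} pairs, and a set $U$ of \emph{open} vertices. The other vertices are \emph{closed}. It maintains the following invariant:
\begin{equation}\label{eq:inv}
\text{every edge of the layer is in $H$ or in $F$, and every pair in $F$ has both ends in $U$.}
\end{equation}
So all edges at a closed vertex are known. To guard against unlucky random choices, we impose a \emph{cutoff}: if the total number of queries, counting repetitions, reaches $n^2$, we stop and run EXHAUSTIVE-QUERY on $G$.

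\begin{algorithm}[htb]
\caption{Window-by-window reconstruction (WBW-R)}\label{alg:main}
\begin{algorithmic}[1]
\State $H\gets$ the edgeless graph on $V$
\For{each window $[t,\tau)$, in decreasing order}
\State $U\gets V$; $F\gets\binom V2$; reset the predictor
\For{each component $K$ of $G[w\ge t]$}
\State choose $y\in K$, ask $q_d(y,K)$, and let $r\ge1$ be least with $K\subseteq B(y,r)$
\State CLOSE$(y,r,K)$
\EndFor
\EndFor
\State \Return $H$
\end{algorithmic}
\end{algorithm}

\paragraph{Predicting distances.}
A \emph{hypothesis} is a weighted graph formed from the edges known at the start of the window by adding at most $nD/2$ edges with weights in $\{1/n,2/n,\dots,1\}$. At first all hypotheses are alive. The \emph{prediction} $\hat d(u,v)$ is a median of the distances from $u$ to $v$ in the live hypotheses. To \emph{check} a pair $u,v$ in one component, we query $d(u,v)$. If $|\hat d(u,v)-d(u,v)|>1$, the check is a \emph{mistake}, and we discard every hypothesis whose distance for this pair is off by more than $1$.

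\paragraph{Ruling out pairs.}
FILTER (Algorithm~\ref{alg:filter}) repeatedly cuts a ball out of a set $T$. The ball is chosen by SPLIT from a random multiset $X$ of $\mu$ elements of $T$. For a vertex $a$ in the component of the root $y$, let $\rho(a)$ be the least radius for which $B(a,\rho(a))$ contains at least $\mu/(2\lambda)$ elements of $X$, and let
\[
f(a)=\rho(a)+(1-\eps)\,d(y,a).
\]
Define $\hat f$ in the same way from $\hat d$. Let $P(a)$ consist of the vertices $v$ with $d_H(a,v)\le\ell$ and their neighbors in $H$. In a thin window, $|P(a)|\le\gamma$. SPLIT needs a vertex $a$ at which $f$ is nearly minimal over $P(a)\cup\{y\}$. Walking to such a vertex could take many steps, so SPLIT guesses it from the predictions and then checks the guess.

\begin{algorithm}[htb]
\caption{Ruling out candidate pairs}\label{alg:filter}
\begin{algorithmic}[1]
\Function{SPLIT}{$y,T,\delta$}
\State $X\gets\mu$ independent uniform samples from $T$
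\Repeat \Comment{Each pass is one \emph{attempt}.}
\State $a\gets$ a minimizer of $\hat f$ over the component of $y$
\State check every pair in $(P(a)\cup\{y\})\times(X\cup\{y\})$
\Until{the attempt has no mistake}
\If{$\rho(a)\le\delta$} \Return $(a,\rho(a))$ \EndIf
\State ask $q_d(a,P(a))$
\State $\mathcal B\gets\{(a,\ell)\}\cup\{(b,\rho(a)-d(a,b)):b\in P(a),\ d(a,b)>\ell\}$
\State \Return a pair $(b,s)\in\mathcal B$ for which $B(b,s)$ contains the most elements of $X$
\EndFunction
\Statex
\Function{FILTER}{$y,T,\delta$}
\While{$T\ne\emptyset$}
\State $(b,s)\gets$ SPLIT$(y,T,\delta)$; ask $q_d(b,T)$
\State $C\gets T\cap B(b,s)$; $C^+\gets T\cap B(b,s+1)$
\State delete from $F$ all pairs between $C$ and $T\setminus C^+$
\If{$s>\delta$} FILTER$(y,C^+,\delta)$ \EndIf
\State $T\gets T\setminus C$ \Comment{$T$ is local to this call.}
\EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

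\paragraph{Enumerating a ball.}
For an open vertex $x$, EXPLORE$(x,s,T)$ builds a set $S$, initially empty. To \emph{examine} a vertex $v$, it queries $d(x,v)$ and adds $v$ to $S$ if $d(x,v)\le s$. It first examines $x$. It then examines, for as long as one exists, an unexamined open vertex $v$ such that some $u\in S$ satisfies
\[
d(x,u)+d_H(u,v)\le s\qquad\text{or}\qquad(uv\in F\text{ and }v\in T).
\]
Finally it returns $S$.

\paragraph{Closing a ball.}
CLOSE and SWEEP (Algorithm~\ref{alg:close}) both receive a root $y$, a radius $r\ge1$, and a set $Z\supseteq U\cap B(y,2r)$, and both close every vertex of $B(y,r)$. SWEEP does the work. CLOSE first deals with any small ball that holds most of $Z$, which makes the depth of the recursion independent of the weights.

\begin{algorithm}[htb]
\caption{Closing a ball}\label{alg:close}
\begin{algorithmic}[1]
\Function{CLOSE}{$y,r,Z$}
\State $Y\gets\lceil8\log n\rceil$ independent uniform samples from $Z$; ask $q_d(Y,Z\cup\{y\})$
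\State choose $p\in Y$ and $\sigma\ge1$ with $|Z\cap B(p,\sigma)|>|Z|/2$ and $\sigma$ as small as possible
\If{$d(y,p)+2\sigma\le2r$} SWEEP$(p,\sigma,Z)$ \EndIf
\State SWEEP$(y,r,Z)$
\EndFunction
\Statex
\Function{SWEEP}{$y,r,Z$}
\State ask $q_d(y,Z)$
\If{$r\le\Lambda$} \Comment{The base case.}
\State ask $q_w(U\cap B(y,r),Z)$ and add the edges found, with their weights, to $H$
\State close all vertices of $B(y,r)$ and delete their pairs from $F$
\State \Return
\EndIf
\State write $\delta_i=12^i\eps r$ for $0\le i\le k$
\For{$j\gets0,1,\dots,1/\eps-1$} \Comment{Phase $j$.}
\For{$i\gets0,1,\dots,k-1$}
\State $T_i\gets U\cap B(y,j\delta_0+3\delta_i)$; FILTER$(y,T_i,5\delta_i-1)$
\EndFor
\While{there is an open vertex $x\in B(y,(j+1)\delta_0)$}
\State for $i=0,1,\dots$ in turn, run EXPLORE$(x,2\delta_i,T_i)$ with a limit of $\lambda^{i+1}$ queries
\State stop at the first $i$ for which it finishes, and let $Z'$ be its output
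\State CLOSE$(x,\delta_i,Z')$
\EndWhile
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of WBW-R}
Nothing in this subsection depends on thinness or on the random choices. We start with EXPLORE.

\begin{lemma}[Enumeration]\label{lem:explore}
If~\eqref{eq:inv} holds, $x$ is open, and $U\cap B(x,s)\subseteq T$, then EXPLORE$(x,s,T)$ returns $U\cap B(x,s)$.
\end{lemma}
\begin{proof}
Only vertices of $U\cap B(x,s)$ enter $S$. Take a shortest path from $x$ to a vertex of this set. Let $u,v$ be consecutive open vertices on it, and assume inductively that $u$ enters $S$. If the subpath from $u$ to $v$ lies in $H$, then $d(x,u)+d_H(u,v)=d(x,v)\le s$. Otherwise it has an edge outside $H$. That edge is in $F$ and has two open ends, so it is $uv$, and $v\in T$. In both cases $v$ is examined and enters $S$.
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
WBW-R always returns the edges of $G$ with their weights.
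\end{theorem}
\begin{proof}
We show by induction over the execution that~\eqref{eq:inv} holds and that every call to CLOSE or SWEEP has $r\ge1$ and $Z\supseteq U\cap B(y,2r)$.

FILTER deletes only pairs at distance greater than $1$, and these are not unknown edges. In the base case of SWEEP, an unknown edge with one end in $B(y,r)$ has its other end in $U\cap B(y,r+1)\subseteq Z$, so it is found. Hence~\eqref{eq:inv} is preserved.

The calls made by Algorithm~\ref{alg:main} meet the requirement, and so do those made by CLOSE, by the triangle inequality. Consider SWEEP$(y,r,Z)$ with $r>\Lambda$. For $0\le i<k$ we have
\begin{equation}\label{eq:delta}
\ell+5\le\delta_0\le\delta_i\le r/144.
\end{equation}
Thus $T_i\subseteq Z$, and $T_i$ can be computed. For a vertex $x$ chosen in phase $j$, we have $B(x,2\delta_i)\subseteq B(y,j\delta_0+3\delta_i)$. Since $U$ only shrinks, Lemma~\ref{lem:explore} applies. Some $i\le k-1$ finishes, because $\lambda^k=n$. Therefore
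\begin{equation}\label{eq:child}
Z'=U\cap B(x,2\delta_i)\subseteq Z\cap B(y,3r/2),\qquad \operatorname{diam}Z'\le r/36,
\end{equation}
and the call to CLOSE meets the requirement.

A call to SWEEP returns only when $B(y,r)$ is closed. So at the end of a window $U$ is empty and $H$ is the whole layer. Finally, every attempt and every call to CLOSE makes a query, so the cutoff ensures termination.
\end{proof}

\subsection{Query Complexity of WBW-R}
We bound in turn the number of mistakes, the cost of FILTER, and the depth of the recursion in CLOSE. Through Lemma~\ref{lem:window}, the window is assumed to be thin.

\begin{lemma}[Mistakes]\label{lem:mistakes}
There are at most $2nD\log n$ mistakes in a window.
\end{lemma}
\begin{proof}
There are at most $(n^3)^{nD/2}$ hypotheses. Rounding every unknown weight up to a multiple of $1/n$ gives a hypothesis in which each finite distance is off by at most $1$, and this hypothesis is never discarded. Since predictions are medians, each mistake discards at least half of the live hypotheses.
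\end{proof}

Call the sample $X$ in SPLIT \emph{good} if the following hold for every ball $B$:
\begin{enumerate}
\item[(a)] if $|B\cap T|\ge|T|/\lambda$, then $B$ contains at least $\mu/(2\lambda)$ elements of $X$;
\item[(b)] if $|B\cap T|\le|T|/(4\gamma\lambda)$, then $B$ contains fewer than $\mu/(2\gamma\lambda)$ elements of $X$.
\end{enumerate}
By Chernoff bounds, a fixed ball violates this with probability at most $e^{-\mu/(12\gamma\lambda)}\le n^{-10}$, and there are at most $n^2$ nonempty balls. In CLOSE, fix a set $Z^*$ of least diameter among the subsets of $Z$ with more than $|Z|/2$ elements, and call $Y$ \emph{good} if it meets $Z^*$. Whatever happened earlier, a sample of either kind is good with probability at least $1-n^{-8}$.

\begin{definition}
A triple $(y,T,\delta)$ is \emph{safe} if there are $0\le r_0\le R$ such that all vertices at distance less than $r_0$ from $y$ are closed, $T\subseteq B(y,R)$, and $\delta\ge R-(1-\eps)r_0+\ell+4$.
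\end{definition}

The next lemma is the heart of the algorithm. It finds a ball that holds a fair share of $T$, and that either has small radius or remains a small part of $T$ after being padded by one unit.

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $(y,T,\delta)$ is safe and $X$ is good. Then the output $(b,s)$ of SPLIT satisfies $|T\cap B(b,s)|>|T|/(4\gamma\lambda)$. If $s>\delta$, it also satisfies $|T\cap B(b,s+1)|<|T|/\lambda$.
\end{lemma}
\begin{proof}
The last attempt has no mistake. An order statistic moves by at most $1$ when every entry does, so $|\hat f-f|\le2$ on $P(a)\cup\{y\}$, a set that contains $a$. As $a$ minimizes $\hat f$,
\begin{equation}\label{eq:local}
f(a)\le f(v)+4\qquad\text{for all }v\in P(a)\cup\{y\}.
\end{equation}
If $\rho(a)\le\delta$, the lemma follows from (b). Suppose that $\rho(a)>\delta$. Since $f(y)\le R$,
\[
(1-\eps)\,d(y,a)\le R+4-\rho(a)<(1-\eps)r_0-\ell.
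\]
Hence $d(y,a)<r_0-\ell$, and all of $B(a,\ell)$ is closed.

We claim that the balls given by $\mathcal B$ cover $B(a,\rho(a))$. Let $\ell<d(a,x)\le\rho(a)$, and let $v$ be the first vertex outside $B(a,\ell)$ on a shortest path from $a$ to $x$. Each edge of the path up to $v$ has a closed end, so $v\in P(a)$. Also $d(v,x)\le\rho(a)-d(a,v)$, which proves the claim. Since $|\mathcal B|\le|P(a)|\le\gamma$, the chosen ball contains at least $\mu/(2\gamma\lambda)$ elements of $X$. The first assertion now follows from (b).

If $s>\delta$, then $s\ne\ell$, so $s=\rho(a)-d(a,b)$ with $b\in P(a)$ and $d(a,b)>\ell$. Suppose that $|T\cap B(b,s+1)|\ge|T|/\lambda$. Then $\rho(b)\le s+1$ by (a), and
\begin{align*}
f(b)&\le\rho(a)-d(a,b)+1+(1-\eps)\bigl(d(y,a)+d(a,b)\bigr)\\
&=f(a)+1-\eps\,d(a,b)<f(a)-4.
\end{align*}
This contradicts~\eqref{eq:local}.
\end{proof}

\begin{lemma}[Filtering]\label{lem:filter}
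Suppose that $(y,T,\delta)$ is safe and all samples are good. Apart from attempts that contain a mistake, FILTER$(y,T,\delta)$ makes $O(\lambda^5|T|)$ queries. Afterwards, every pair in $F$ with both ends in $T$ is at distance at most $2\delta+1$.
\end{lemma}
\begin{proof}
Safety passes to subsets of $T$, so Lemma~\ref{lem:split} applies throughout. A recursive call reduces the size of the set by a factor greater than $\lambda$, and its set is nonempty. Hence calls occur only at depths $0,\dots,k-1$. A recursive call also has $|C^+|\le4\gamma|C|$, and the sets $C$ of one call partition its input. By~\eqref{eq:param}, the inputs of all calls have total size at most
\[
\sum_{j<k}(4\gamma)^j|T|\le\lambda|T|.
\]
An attempt makes $O(\gamma\mu)=O(\lambda^4)$ queries. The other queries in one iteration number at most $\gamma+4\gamma\lambda|C|$. So an iteration costs $O(\lambda^4|C|)$, which gives the bound.

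For the second assertion, take $u,v\in T$ and consider the first iteration in which one of them, say $u$, lies in $C$. If $v\notin C^+$, the pair is deleted. If $v\in C^+$ and $s\le\delta$, then $d(u,v)\le2\delta+1$. Otherwise both vertices enter the recursive call, and we use induction on $|T|$.
\end{proof}

The \emph{core} of a call CLOSE$(y,r,Z)$ is the set $U\cap B(y,r)$ at the start of the call. We will charge each call to its core.

\begin{lemma}[Large cores]\label{lem:core}
If all samples are good, then every call CLOSE$(y,r,Z)$ whose core has $c$ vertices satisfies $|Z|\le\lambda c$. The runs of EXPLORE that produced $Z$ make $O(\lambda c)$ queries.
\end{lemma}
\begin{proof}
For the calls in Algorithm~\ref{alg:main}, the core is $Z$. Consider a call CLOSE$(x,\delta_i,Z')$ made in phase $j$ of SWEEP$(y,r,Z)$. At the start of the phase, all vertices at distance less than $r_0=j\delta_0$ from $y$ are closed. For $h<k$ and $R=r_0+3\delta_h$, inequality~\eqref{eq:delta} gives
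\[
R-(1-\eps)r_0+\ell+4\le3\delta_h+\delta_0+\ell+4\le5\delta_h-1.
\]
So $(y,T_h,5\delta_h-1)$ is safe. By Lemma~\ref{lem:filter}, for the rest of the phase every candidate pair within $T_h$ is at distance at most $10\delta_h$. It follows that EXPLORE$(x,2\delta_h,T_h)$ examines only open vertices of $B(x,12\delta_h)=B(x,\delta_{h+1})$.

If $i>0$, the run with index $i-1$ needed more than $\lambda^i$ queries, so $c=|U\cap B(x,\delta_i)|\ge\lambda^i$. This also holds for $i=0$, since $x$ is open. Finally, $|Z'|\le\lambda^{i+1}$, and the runs make at most $\lambda+\dots+\lambda^{i+1}\le2\lambda^{i+1}$ queries.
\end{proof}

\begin{lemma}[Recursion depth]\label{lem:depth}
If $Y$ is good in CLOSE$(y,r,Z)$, then every call to CLOSE made directly by one of its two sweeps receives a set $Z'$ with $|Z'|\le|Z|/2$.
\end{lemma}
\begin{proof}
Suppose that $|Z'|>|Z|/2$. Since $Z'\subseteq Z$ and $Y$ meets $Z^*$, we have $\sigma\le\max\{1,\operatorname{diam}Z'\}$.

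If $Z'$ comes from SWEEP$(p,\sigma,Z)$, then $\sigma>\Lambda$, and $\operatorname{diam}Z'\le\sigma/36$ by~\eqref{eq:child}. This is a contradiction.

If $Z'$ comes from SWEEP$(y,r,Z)$, then $r>\Lambda$, and~\eqref{eq:child} gives $\sigma\le r/36$. The sets $Z'$ and $B(p,\sigma)$ each contain more than half of $Z$, so they share a vertex $v$. Hence $d(y,p)+2\sigma\le3r/2+3\sigma\le2r$. The first sweep was therefore executed, and it closed $v$. But the vertices of $Z'$ are open, again a contradiction.
\end{proof}

\begin{lemma}[Query complexity for one window]\label{lem:window}
If all samples are good, WBW-R makes $O(n\lambda^9)$ queries in a thin window.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mistakes}, the attempts that contain a mistake cost $O(nD\log n\cdot\lambda^4)=O(n\lambda^6)$ in total. The queries in Algorithm~\ref{alg:main} itself number $O(n\log n)$.

Consider a call CLOSE$(y,r,Z)$ whose core has $c$ vertices. Its sample costs $O(|Z|\log n)$ queries. Each of its sweeps makes $|Z|$ initial queries. The sweep then either makes at most $\Gamma|Z|$ edge-weight queries, or calls FILTER $k/\eps$ times on safe triples with subsets of $Z$. By Lemma~\ref{lem:filter}, these steps cost $O(\lambda^7|Z|)$. By Lemma~\ref{lem:core}, they cost $O(\lambda^8c)$ together with the runs of EXPLORE that produced $Z$. Summing over all calls accounts for every remaining query.

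A call closes its core before it returns, so calls at the same depth have disjoint cores. By Lemma~\ref{lem:depth}, there are at most $1+\log n$ depths. The sum is $O(\lambda^8n\log n)=O(n\lambda^9)$.
\end{proof}

At most $n^2+1$ samples are drawn before the cutoff, so all of them are good with probability $1-O(n^{-6})$. No execution makes more than $2n^2$ queries, so the other executions add $o(1)$ to the expected cost. It remains to choose the windows.

\begin{theorem}[Query complexity for arbitrary weights]\label{thm:arbitrary}
Let $2\le D\le\sqrt n$ and $\xi=1/\log\log_Dn$. Every graph with maximum degree at most $D$ and weights in $[1,\Wm]$ can be learned with $n^{1+O(\xi)}\min\{n,1+\log\Wm\}$ composite queries in expectation.
\end{theorem}
\begin{proof}
Use the windows $[2^j,2^{j+1})$ for $0\le j\le\lfloor\log\Wm\rfloor$. They are thin, so Lemma~\ref{lem:window} applies to each. The cutoff gives the other term of the minimum.
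\end{proof}

\begin{remark}
In a window $[t,2t)$, distinct vertices $u,v$ are joined by an edge of the window exactly when $q_d(u,v,t)<2t$, and the answer is then its weight. So if we apply the cutoff to each window separately, $n^{1+O(\xi)}(1+\log\Wm)$ distance and component queries suffice. Goodrich {\it et al.}~\cite{GLP} asked whether edge-weight queries can be dropped for graphs without transitive edges. With thresholds, they can be dropped for all graphs.
\end{remark}

Pareto weights satisfy $\Wm\le n^{3/\alpha}$ with probability at least $1-1/n$, so Theorem~\ref{thm:arbitrary} already gives $n^{1+O(\xi)}$ queries for constant $\alpha$. A general distribution may spread the edges over $m$ different scales. The next lemma shows that a few thin windows still cover them.

\begin{lemma}[Few windows]\label{lem:few}
For random weights, $O(nD^3\log n)$ queries suffice to partition $[1,2\Wm)$ into $O(kD^4\log n)$ windows that are all thin with probability $1-O(n^{-5})$.
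\end{lemma}
\begin{proof}
Find the non-isolated vertices with the $n$ queries $q_c(v,V\setminus\{v\},1)$; we may assume that there are some. Draw $\lceil20D^3\ln n\rceil$ of them independently and uniformly, and find all their edges with $q_w$. Call these edges \emph{sampled}. Let $J=O(k)$ be the least integer with $2^J>\Lambda$. Cut $[1,2\Wm)$ at all points $2^iw(e)$ that lie in it, where $e$ is sampled and $-J\le i\le1$. This gives the stated numbers of queries and windows.

Rank the edges by weight, breaking ties at random. The ranking is a uniformly random permutation. A \emph{block} is a set of edges with consecutive ranks, so there are at most $n^4$ blocks. Call a block \emph{small} if it has at most $m/(2D^2)$ edges. We need two properties.

First, every component formed by a small block has at most $q=\lceil10\log n\rceil$ vertices. A larger component would contain a tree with $q$ edges. The graph has at most $nD^{2q}$ such trees, since each is traced by a walk of $2q$ steps. A fixed tree falls in a small block with given ranks with probability at most $(2D^2)^{-q}$. So this property fails with probability at most $n^52^{-q}\le n^{-5}$.

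Second, every block that is not small contains a sampled edge. Such a block touches more than $m/D^3$ of the at most $2m$ non-isolated vertices. So this property fails with probability at most $n^4(1-1/(2D^3))^{20D^3\ln n}\le n^{-6}$.

Assume both properties, and take a window $[t,\tau)$. We may suppose that $\tau>2t$. We claim that no sampled edge $e$ has $w(e)\in[t,\Lambda\tau]$. Otherwise, let $i\ge-J$ be least with $2^iw(e)>t$, and note that $i\le1$. If $i=-J$, then $2^iw(e)<\tau$ by the choice of $J$. If $i>-J$, then $2^iw(e)\le2t<\tau$. Either way there is a cut strictly inside the window, which is impossible.

The edges with weights in $[t,\Lambda\tau]$ thus form a small block. Every path of length at most $\Lambda\tau$ in $G[w\ge t]$ uses only these edges. So each ball of that radius has at most $q\le\Gamma$ vertices.
\end{proof}

\begin{theorem}[Query complexity for random weights]\label{thm:random}
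Let $2\le D\le\sqrt n$. There is a randomized algorithm that always learns a weighted graph of maximum degree at most $D$, and that, if the weights are random, makes
\[
n^{1+O(1/\log\log_Dn)}
\]
composite queries, both in expectation and with probability $1-O(n^{-5})$. The randomness is over the weights and the algorithm, and the implied constants are absolute. In particular, $n^{1+o(1)}$ queries suffice when $D=n^{o(1)}$ and the weights are i.i.d.\ from any unknown distribution on $[1,\infty)$.
\end{theorem}
\begin{proof}
Run WBW-R with the $O(\lambda^3)$ windows of Lemma~\ref{lem:few}, counting the queries of that lemma toward the cutoff. By Lemma~\ref{lem:window}, the total is $O(n\lambda^{12})$ with probability $1-O(n^{-5})$. It is always at most $2n^2$. Correctness is Theorem~\ref{thm:correct}.
\end{proof}

\section{Queries with Worst-Case Weights}\label{sec:lower}
In this section, we show that Theorems~\ref{thm:arbitrary} and~\ref{thm:random} are both almost optimal. The lower bounds apply to the expected number of queries of any randomized algorithm that is correct with probability at least $2/3$ on each input. We assume that $n$ is large.

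\subsection{Description of the Gadget}
For each $h\ge0$ with $2^h\le n/8$, we define a connected graph $A_h$ with $2^h$ \emph{terminals}, numbered from $0$, and a set $S_h$ of $2^h$ \emph{secret weights}. All edge weights and secret weights are integers in $[1,M_h]$, where $M_h=n^{4(2^h-1)}$.

The graph $A_0$ is a single terminal, and $S_0=\{1\}$. For $h\ge1$, write
\[
M=M_{h-1},\qquad \sigma=nM,\qquad \eta=n^3M.
\]
The graph $A_h$ contains a \emph{light} copy of $A_{h-1}$ and a \emph{heavy} copy of $A_{h-1}$, the latter with all weights multiplied by $\eta$. Its terminals are new vertices $a_0,\dots,a_{2^h-1}$, with the following edges:
\begin{itemize}
\item a \emph{light link} of weight $M$ from $a_i$ to terminal $\lfloor i/2\rfloor$ of the light copy;
\item a \emph{heavy link} of weight $\eta M+i\sigma$ from $a_i$ to terminal $\lfloor i/2\rfloor$ of the heavy copy;
\item a \emph{row} of edges $a_ia_{i+1}$, each of weight $\sigma$.
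\end{itemize}
Let $S_h=S_{h-1}\cup\eta S_{h-1}$, which is a disjoint union. All weights are at most $2\eta M\le n^4M^2=M_h$.

By induction, $A_h$ has $(h+1)2^h$ vertices, its terminals have degree at most $4$, and all its vertices have degree at most $6$. Following heavy links shows, again by induction, that
\begin{equation}\label{eq:conn}
\text{if $t\le\max S_h$, any two terminals are joined in $A_h[w\ge t]$ by a path of at most $2h$ edges.}
\end{equation}

The purpose of the row is that a low threshold reveals nothing about the heavy secret weights. The offsets $i\sigma$ ensure that the heavy copy gives no extra help with the light secret weights.

\subsection{Query Complexity of Finding a Hidden Edge}
We first count the possibilities that one landmark and one threshold can rule out.

\begin{definition}
Let $y$ be a vertex of $A_h$, let $t>0$, and let $d$ be the metric of $A_h[w\ge t]$. A pair $(v,z)$, where $v$ is a terminal and $z\in S_h$, is \emph{exposed} by $(y,t)$ if $z\ge t$ and some terminal $u$ satisfies $d(u,y)>d(v,y)+hz/n$.
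\end{definition}

\begin{lemma}[Few exposed pairs]\label{lem:exposed}
Each $(y,t)$ exposes at most $h2^{h-1}$ of the $4^h$ pairs.
\end{lemma}
\begin{proof}
We use induction on $h$; the case $h=0$ is clear. Let $h\ge1$. We may assume that $t\le\max S_h$ and that $y$ lies in the component of the terminals, since otherwise nothing is exposed. Note that every $z\in\eta S_{h-1}$ satisfies $n\sigma=\eta/n\le z/n$.

\emph{Case 1: $t>\sigma$.} Only weights $z\in\eta S_{h-1}$ can occur in exposed pairs. The row, the light links, and the edges of the light copy are absent. Each terminal $v$ hangs by its heavy link from a terminal $\pi(v)$ of the heavy copy.

Suppose that $y$ is in the heavy copy. The weights of the links differ by at most $n\sigma\le z/n$. So if $(v,z)$ is exposed, then $(\pi(v),z/\eta)$ is exposed by $(y,t/\eta)$ in $A_{h-1}$. As $\pi$ is two-to-one, there are at most $(h-1)2^{h-1}$ exposed pairs.

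Suppose instead that $y$ is a terminal. Then $d(u,y)\le d(u,\pi(y))+d(\pi(y),y)$ for every terminal $u$, with equality if $u\ne y$. So each exposed pair $(v,z)$ with $v\ne y$ is also exposed by $(\pi(y),t)$. At most $2^{h-1}$ exposed pairs have $v=y$, and the total is at most $h2^{h-1}$.

\emph{Case 2: $t\le\sigma$.} The row puts all terminals within distance $n\sigma$ of each other, so no pair with $z\in\eta S_{h-1}$ is exposed. We may therefore assume that $t\le\max S_{h-1}$. By~\eqref{eq:conn} for the light copy, any two terminals of $A_h$ are at distance at most $2hM<\sigma$. Hence no shortest path between terminals uses the row or a heavy link. The distances among the terminals and the vertices of the light copy are thus the same as if each terminal hung by its light link alone. If $y$ is one of these vertices, the count of Case~1 applies, now with the light copy and with links of equal weight.

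Finally, let $y$ be in the heavy copy, all of whose edges are present. Let $c_i$ be the least length of a path from $a_i$ to $y$ that takes the heavy link and then stays in the heavy copy. Then $c_i\equiv i\sigma\pmod\eta$. Since $\sigma$ divides $\eta$ and $0\le i\sigma<\eta$, the $c_i$ are distinct multiples of $\sigma$. Let $c_j$ be the smallest. Considering the last terminal on a path, we get for every terminal $v$ that
\[
d(v,y)=\min_i\bigl(d(v,a_i)+c_i\bigr)=d(v,a_j)+c_j,
\]
because $d(v,a_j)<\sigma$. So $(y,t)$ exposes the same pairs as $(a_j,t)$, which we have already counted.
\end{proof}

For small ranges of weights, and for random weights, a counting bound is enough.

\begin{lemma}[Linear lower bound]\label{lem:linear}
Learning a graph of maximum degree $1$ requires $\Omega(n)$ composite queries, even if its weights are i.i.d.\ from a known distribution.
\end{lemma}
\begin{proof}
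Choose a matching with $\lfloor n/2\rfloor$ edges uniformly from the $n^{\Omega(n)}$ possibilities. An algorithm with expected cost $Q$ succeeds within $3Q$ queries with probability at least $1/3$. By averaging, this remains true for some fixed random choices of the algorithm and some fixed multiset of weights. Each query then has at most $n$ possible answers. A decision tree with at most $n^{3Q}$ leaves must therefore output a third of the matchings, so $Q=\Omega(n)$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Learning a graph with $n$ vertices, maximum degree at most $6$, and weights in $[1,\Wm]$ requires
\[
\Omega\left(n+\frac{n\min\{n,\log\Wm\}}{\log^2n}\right)
\]
composite queries.
\end{theorem}
\begin{proof}
Let $N=\min\{n,\log\Wm\}$. By Lemma~\ref{lem:linear}, we may assume that $N\ge8\log n$ and prove only the second term. Let $h$ be the largest integer with $2^h\le N/(8\log n)$. Choose $g$ so that $L=2^{g+h}$ lies in $(n/8,n/4]$; then $g\ge1$.

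Make each terminal of $A_h$ the root of a new complete binary tree of depth $g$. These trees have $L$ leaves in all. Give the edges at the leaves weight $nM_h\le\Wm$, and the other tree edges weight $M_h$. So far there are at most $(h+1)2^h+2L\le5n/8$ vertices. Pad to $n$ vertices with one isolated edge of weight $\Wm$ and with isolated vertices. Call the result $G_0$.

A \emph{secret} consists of two distinct leaves $u,v$ and a weight $z\in S_h$, and it defines the graph obtained from $G_0$ by adding the edge $uv$ with weight $z$. There are $\binom L22^h$ secrets, and all these graphs have degrees at most $6$. A query \emph{detects} a secret if its answer in that graph differs from its answer in $G_0$. We claim that a query detects at most $(h+2)L$ secrets.

Fix a query with threshold $t$, and let $d$ be the metric of $G_0[w\ge t]$. Only secrets with $z\ge t$ can be detected, so assume that $t\le\max S_h$. By~\eqref{eq:conn}, all leaves lie in one component of $G_0[w\ge t]$. Hence a component query detects nothing. An edge-weight query detects at most $2^h\le L$ secrets.

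If $q_d(x,y,t)$ detects a secret, we can name its leaves so that
\begin{equation}\label{eq:detect}
d(x,u)+z+d(v,y)<d(x,y).
\end{equation}
The parents $u',v'$ of these leaves satisfy $d(u',v')\le2(g+h)M_h\le2nM_h$. If $x\ne u$ and $y\ne v$, then
\[
d(x,u)+d(v,y)=d(x,u')+2nM_h+d(v',y)\ge d(x,y),
\]
contrary to~\eqref{eq:detect}. So $x=u$ or $y=v$.

Suppose that $x=u$. Then $d(u,y)>d(v,y)+z$, and $y$ is not a padding vertex. For a vertex $b$ of one of the trees, let $\bar b$ be the root of that tree, and for $b$ in $A_h$ let $\bar b=b$. All leaves are at the same distance $\Delta$ from their roots. If $\bar v\ne\bar y$, then
\[
d(v,y)=\Delta+d(\bar v,\bar y)+d(\bar y,y),\qquad d(u,y)\le\Delta+d(\bar u,\bar y)+d(\bar y,y).
\]
Thus $d(\bar u,\bar y)>d(\bar v,\bar y)+z$, and $(\bar v,z)$ is exposed by $(\bar y,t)$. Counting these pairs by Lemma~\ref{lem:exposed}, and adding those with $\bar v=\bar y$, leaves at most $2^g(h2^{h-1}+2^h)=(h+2)L/2$ choices of $(v,z)$. The case $y=v$ is symmetric, and the claim follows.

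Now suppose that an algorithm makes $Q$ queries in expectation on $G_0$, and choose a secret uniformly at random. The run on $G_0$ detects it with probability at most
\[
\frac{Q(h+2)L}{\binom L22^h}=\frac{2Q(h+2)}{(L-1)2^h}.
\]
If the secret is not detected, the run on its graph with the same random choices has the same output. The algorithm must output $G_0$ with probability at least $2/3$ on $G_0$, and with probability at most $1/3$ on the graph of any secret. So the displayed quantity is at least $1/3$, and $Q=\Omega(n2^h/\log n)=\Omega(nN/\log^2n)$.
\end{proof}

\section{Conclusion}
For degree bounds $6\le D\le n^{o(1)}$, we have determined the number of composite queries needed to learn a weighted graph, up to a factor $n^{o(1)}$. It is $n$ for random weights from any distribution, and $n\min\{n,1+\log\Wm\}$ for worst-case weights. Several questions remain. Can the same bounds be reached in polynomial time? The predictor is the only step of WBW-R that is inherently slow as written. For Pareto weights and constant degree, can the factor $n^{o(1)}$ be made polylogarithmic? What is the query complexity when $D$ is a fixed power of $n$? Finally, our gadget relies on all edges of a row having the same weight, and we do not know whether a nearly quadratic lower bound holds when all weights are distinct.

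\begin{thebibliography}{99}
\bibitem{Awe} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM} 32(4), 1985.
\bibitem{BaG} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. \emph{Random Structures \& Algorithms}, 2025.
\bibitem{BuG} A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.
\bibitem{GLP} M.~T. Goodrich, S.~Liu, and I.~Panageas. Exact learning of weighted graphs using composite queries. arXiv:2511.14882, 2025.
\bibitem{KMZ} S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms} 14(4), 2018.
\bibitem{KN} C.~Kaudan and A.~Nayyeri. Reconstructing bounded treelength graphs with linearithmic shortest path distance queries. arXiv:2603.10432, 2026.
\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2(4), 1988.
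\bibitem{LM} X.~Liu and S.~Mukherjee. Tight query complexity bounds for learning graph partitions. In \emph{COLT}, 2022.
\bibitem{RS} L.~Reyzin and N.~Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In \emph{ALT}, 2007.
\bibitem{TZ} M.~Thorup and U.~Zwick. Compact routing schemes. In \emph{SPAA}, 2001.
\end{thebibliography}

\appendix
\section{Graphs of Large Degree}
Theorem~\ref{thm:random} is useful only when $D$ is at most a small power of $n$. Here we improve the bound of~\cite{GLP} for every $D$, by testing each vertex against one cluster instead of searching whole cells. We use the following known lemma.

\begin{lemma}[Lemma 2.3 in~\cite{KMZ}, as stated for weighted graphs in~\cite{GLP}]\label{lem:centers}
Given a connected graph on $\nu$ vertices and a parameter $s\ge1$, there is a randomized procedure that, with probability at least $1/4$, makes $O(s\nu\log^2\nu\log\log\nu)$ distance queries and returns a set $A$ of at most $12s\log\nu$ vertices such that every cluster $C(b)=\{v:d(b,v)<d(A,v)\}$ has at most $6\nu/s$ vertices. Here $d(A,v)=\min_{a\in A}d(a,v)$.
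\end{lemma}

\begin{theorem}[Query complexity for large degree]\label{thm:large}
Let $D\ge2$, and let the weights be i.i.d.\ Pareto with parameter $\alpha$. With probability $1-o(1)$ over the weights, the graph can be learned with $\tilde O((1+\frac1\alpha\log D)Dn^{3/2})$ composite queries in expectation.
\end{theorem}
\begin{proof}
Process the layers $t=1,2,4,\dots$. Search each component with at most $D\sqrt n$ vertices exhaustively, and stop after the first layer in which all components are this small. Once $Dt^{-\alpha}\le1/2$, all components have $O(\log n)$ vertices with probability $1-o(1)$, by the largest-component lemma of~\cite{GLP}. So there are $O(1+\frac1\alpha\log D)$ layers.

In a component with $\nu>D\sqrt n$ vertices, we find the edges with weights in $[t,2t)$ as follows. Apply Lemma~\ref{lem:centers} with $s=\nu/(D\sqrt n)$. Use $q_w$ to find all edges at the vertices within one hop of $A$. Then query the distances from every vertex within two hops of $A$ to the whole component. This takes $\tilde O(sD^2\nu)$ queries.

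For each vertex $u$ more than one hop from $A$, choose one vertex $b$ within two hops of $A$ such that $d(b,u)\le d(A,u)-2t$. The vertex two edges along a shortest path from $A$ to $u$ shows that one exists. Ask $q_w(u,C(b),t)$. If $uv$ has weight less than $2t$ and $d(A,u)\le d(A,v)$, then $d(b,v)<d(A,u)\le d(A,v)$, so $v\in C(b)$. Thus every edge of weight less than $2t$ is found from its end nearer to $A$.

With probability at least $1/4$, the cost for the component is $\tilde O(sD^2\nu+\nu^2/s)=\tilde O(\nu D\sqrt n)$. We restart whenever this budget is exceeded. Summing over the components gives $\tilde O(Dn^{3/2})$ expected queries per layer.
\end{proof}

\end{document}
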